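\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newlist{thmlist}{enumerate}{1}
\setlist[thmlist]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1pt,topsep=2pt}
\newcommand{\pitem}[1]{\leavevmode\par\noindent\textup{(#1)}\enspace\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\zlp}{z_{\mathrm{LP}}}
\newcommand{\zgg}{z_{\mathrm{GG}}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Ordered Duals and a Square-Root Rate for\\ Entropic Column Generation in Bin Packing}
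\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic column generation bounds the pattern relaxation of bin packing by
maximizing a smoothed dual, whose gradient costs one pass of a sum--product
knapsack recursion. Ataei proved that $O(UN_{\max}\sqrt{n\log N}/\epsilon)$
passes reach additive error $\epsilon$, where $U$ bounds the value, $n$ counts
the item types, $N$ the patterns and $N_{\max}$ the items in a bin. We reduce
this to $\tO(\sqrt{U\log N/\epsilon})$ passes, which up to logarithms is at
most the square root of the earlier bound. With reweighted patterns,
$\tO(\sqrt U)$ passes give any constant additive error on every instance, while
generating one pattern at a time can require $\Omega(U)$ pricing calls. The
method also works with sampled gradients. It then solves the classical
Gilmore--Gomory relaxation within a factor $1+\delta$, with a primal and a dual
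certificate, in expected time $\tO(n+\delta^{-5/2})$. It also gives a randomized
asymptotic approximation scheme for bin packing whose running time depends on
the accuracy as $\tO(\delta^{-5/2})$, against $\tO(\delta^{-5})$ for the scheme
of Jansen and Kraft.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the bin packing problem, items of known weights are to be distributed over
as few bins of a common capacity as possible. Exact algorithms and
approximation schemes alike start from the linear program of Gilmore and
Gomory~\cite{gg}, which covers the demand of each item type by a fractional
combination of patterns, the feasible contents of one bin. The patterns are too
many to list, so they are reached through a knapsack computation, and the
number of these computations governs the cost of the solution. With $n$ item
types, the cutting-plane method of Vaidya~\cite{vaidya} needs $\tO(n)$ of them.
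If the value is at most $U$ and an additive error $\epsilon$ is allowed,
grouping the weights in the manner of Karmarkar and Karp~\cite{kk} lowers this
to $\tO(\min\{n,U/\epsilon\})$. Ataei~\cite{ataei} recently proposed entropic
column generation, in which the knapsack recursion sums over the patterns and
returns the gradient of a smoothed dual. The convergence theorem of that
method, Theorem~8(iv) of~\cite{ataei}, reaches error $\epsilon$ after
\begin{equation}\label{eq:old}
  O\Bigl(\frac{U}{\epsilon}\,N_{\max}\sqrt{n\log(1+N)}\Bigr)
\end{equation}
passes, where $N$ is the number of patterns and $N_{\max}$ the largest number
of items in one.

We improve this theorem. Theorem~\ref{thm:main} reaches the same error,
deterministically, after
\begin{equation}\label{eq:new}
  \tO\Biggl(\sqrt{\frac U\epsilon\,\min\Bigl\{\log(1+N),\,1+\frac1\epsilon\Bigr\}}\Biggr)
\end{equation}
passes. Since $\log(1+N)\le N_{\max}\log(n+1)$, bound~\eqref{eq:new} is at most
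the square root of bound~\eqref{eq:old}, up to logarithms. It is also below the
$\tO(U/\epsilon)$ calls of grouping and cutting planes, by a factor of at least
$\sqrt{U/(1+\epsilon)}$ up to logarithms. Vaidya's method remains preferable
when $n$ is smaller than bound~\eqref{eq:new}, as it is at very high accuracy.
The gain comes from the order of the weights. Some optimal dual is monotone in
the weight, so after rescaling it is a combination of intervals of small total
mass, and such vectors can be searched much faster than the box $[0,1]^n$.

A constant additive error shows the difference most clearly. There
$\tO(\sqrt U)$ passes suffice on every instance. On the other hand,
Proposition~\ref{prop:lower} exhibits instances on which a restricted master
needs $\Omega(U)$ patterns. Summing over the patterns is therefore provably
stronger than any rule that adds one pattern per pricing call.

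Fewer passes also give faster polynomial algorithms. For the classical
relaxation, in which a pattern may exceed the demands, a pass can be replaced
by sampling at a cost independent of the capacity. Theorem~\ref{thm:fptas}
solves this relaxation within a factor $1+\delta$ in expected time
$\tO(n+\delta^{-5/2})$. Theorem~\ref{thm:afptas} packs $D$ items into
$(1+\delta)z^*+O(\log^{7/2}(1/\delta))$ bins in expected time
$\tO(D+\delta^{-5/2})$, where $z^*$ is the optimum. The fastest published scheme
that we know, due to Jansen and Kraft~\cite{jk}, takes time
$O(\delta^{-5}\log^4(1/\delta)+D\log(1/\delta))$; it is deterministic and has the
smaller additive term $O(\log^2(1/\delta))$. A more demanding benchmark combines
grouping, the knapsack scheme of~\cite{jk} and the cutting-plane method of
Jiang, Lee, Song and Wong~\cite{jlsw}. It approximates the value of the
relaxation in time $\tO(n+\delta^{-3})$, which our bound also improves.

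The proofs borrow from several sources. Monotone duals are known from the work
on dual-optimal inequalities~\cite{benamor,gi}, grouping comes
from~\cite{fl,kk}, and our sparsity lemma is the argument of Eisenbrand and
Shmonin~\cite{es}. The outer iteration is an accelerated level
method~\cite{lan}. Speeding such a method up with a slowly moving centre is an
idea of Mart\'inez-Rubio, Bullins, Guzm\'an and Molina~\cite{mbgm}, who build
on~\cite{mg}; see also~\cite{loginov}. In the interval coordinates of
Section~\ref{sec:level}, at radius $R$, their rate for smooth functions on an
$\ell_1$ ball would give $\tO(R^{2/3})$ queries. We obtain $\tO(R^{1/2})$ by
weighting the coordinates and by a step that rests on the inequality behind
generalized iterative scaling~\cite{dr}. Our centre minimizes a hybrid of the
volumetric and logarithmic barriers~\cite{vaidya,lsw}; the closest potential is
that of Obozov and Gasnikov~\cite{og}, which is regularized for a Euclidean
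ball. The sampler adapts the rounded recursions for counting knapsack
solutions~\cite{svv}, and sampled masters already appear in~\cite{ataei}. The
final rounding follows the discrepancy approach to bin packing~\cite{epr,hr},
with the walk of Alweiss, Liu and Sawhney~\cite{als}.

Section~\ref{sec:ordered} describes ordered duals and proves the lower bound.
Section~\ref{sec:level} develops the level method for a general log-sum-exp
function, and Section~\ref{sec:rate} derives bound~\eqref{eq:new} from it.
Section~\ref{sec:schemes} gives the approximation schemes, and
Section~\ref{sec:conclusion} lists open questions. The longer proofs are in
Appendix~\ref{app:proofs}.

\section{Ordered Duals}\label{sec:ordered}

This section confines an optimal dual to a small set. It may be taken monotone
and below an explicit step function that is dual feasible up to a logarithmic
factor.

There are $n$ types with integer weights $c\ge w_1>\dots>w_n>0$ and integer
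demands $d_i\ge1$. We put $D=\sum_id_i$ and $W=w^\top d$, and we number the $D$
items by nonincreasing weight. As in~\cite{ataei}, a pattern is a nonzero
$a\in\Z^n_{\ge0}$ with $w^\top a\le c$ and $a\le d$, and the relaxation is
\[
  \zlp=\min\Bigl\{\sum_a\lambda_a:\ \sum_a\lambda_aa\ge d,\ \lambda\ge0\Bigr\}
      =\max\bigl\{d^\top\pi:\ \pi\ge0,\ \pi^\top a\le1\text{ for every pattern }a\bigr\}.
\]
Running times count operations on real numbers, with elementary functions,
rounding and uniform random draws at unit cost. The notation $\tO$ hides powers
of the logarithms of the size and accuracy parameters, and nothing that depends
on $c$.

Call $\pi$ \emph{ordered} if $\pi_1\ge\dots\ge\pi_n\ge0$. For a finite set $C$ of
nonnegative vectors, the \emph{ordered master} and its dual are
\begin{equation}\label{eq:master}
\begin{aligned}
  z_C&=\min\Bigl\{\sum_{a\in C}\lambda_a:\ \lambda\ge0,\
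        \sum_{a\in C}\lambda_a\sum_{k\le i}a_k\ge\sum_{k\le i}d_k\text{ for all }i\Bigr\}\\
     &=\max\bigl\{d^\top\pi:\ \pi\text{ ordered},\ \pi^\top a\le1\text{ for all }a\in C\bigr\},
\end{aligned}
\end{equation}
with the value $+\infty$ if the first program is infeasible. Its rows, the
\emph{prefix inequalities}, let an item take a place reserved for a heavier
one. Let $\calP$ be the set of $u\in\R^D_{\ge0}$ whose sum is at most one over
every set of items that fits in a bin.

\begin{lemma}[Ordered optimum]\label{lem:ordered}
The following hold.
\begin{thmlist}
\item Averaging $u\in\calP$ over each type gives a dual feasible vector of value
  $\one^\top u$, and $\max_{\calP}\one^\top u=\zlp$.
\item Some optimal dual is ordered. Hence $z_C\ge\zlp$ whenever $C$ lies in the
  convex hull of the patterns.
\end{thmlist}
\end{lemma}

\begin{proof}
\pitem{i} The set $\calP$ is convex and invariant under permutations within a
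type. Its points that are constant on types are exactly the dual feasible
vectors.
\pitem{ii} Let $u$ be the maximizer of least Euclidean norm. Suppose that item
$j$ is at least as heavy as item $k$ and $u_j<u_k$, and replace both entries by
their mean. The sum over a set $F$ grows only if $j\in F$ and $k\notin F$. It
then stays below the old sum over $F\setminus\{j\}\cup\{k\}$, which fits if $F$
does. So the new vector is a maximizer of smaller norm, a contradiction. Thus
$u$ is constant on types and ordered. It is feasible for the dual
in~\eqref{eq:master}, which gives the last claim.
\end{proof}

A \emph{scale with $H$ classes} is a vector $\omega>0$ together with a partition
of the types into at most $H$ intervals on each of which $\omega$ is constant.
To construct one, let
\[
  H=1+\lfloor\log_2N_{\max}\rfloor,\qquad B=2H+2 .
\]
For $0\le h<H$ let $j_h$ be the least $j\ge2^h$ such that the items
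$j-2^h+1,\dots,j$ fit in a bin, and call the pattern they form the $h$th
\emph{seed}. Then $1=j_0<\dots<j_{H-1}$, and we set $j_H=D+1$. Class $h$ consists
of the items $j$ with $j_h\le j<j_{h+1}$. We put $\omega_i=2^{-h}$ when the last
item of type $i$ is in class $h$.

\begin{lemma}[Scale]\label{lem:scale}
The following hold.
\begin{thmlist}
\item An ordered $\pi$ with value at most one on every seed prices each item of
  class $h$ at most $2^{-h}$. In particular $\pi\le\omega$.
\item An item $j\le j_{h+1}-2^{h+1}$ weighs more than $c/2^{h+1}$.
\item $\omega^\top a\le B$ for every pattern $a$, and $\omega^\top d\le B\zlp$.
\end{thmlist}
\end{lemma}

\begin{proof}
\pitem{i} Each of the $2^h$ items of the $h$th seed is priced at least as high
as any item $j\ge j_h$.
\pitem{ii} The $2^{h+1}$ consecutive items starting at $j$ end before $j_{h+1}$.
They do not fit, by the minimality of $j_{h+1}$ or, for $h=H-1$, because
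$2^H>N_{\max}$. Item $j$ is the heaviest of them.
\pitem{iii} An item of class $h$ contributes at most $2^{-h}$ to $\omega^\top a$.
For the items of part (ii) this is less than $2/c$ times their weight, so
together they contribute at most $2$. Class $h$ has fewer than $2^{h+1}$ other
items, which contribute at most $2$. So $\omega/B$ is dual feasible, and both
claims follow.
\end{proof}

Even with the help of the order, a master built from single patterns must be
large.

\begin{proposition}[One pattern per call]\label{prop:lower}
For every $k\ge1$ there is an instance with $\zlp=k$ on which every set $C$ of
patterns with $z_C\le\zlp+\epsilon$ has $|C|+1\ge(k+1)/(1+2\epsilon)$.
\end{proposition}

\begin{proof}
Take $c=8k$ and one item of each weight $4k\pm j$, $1\le j\le k$. These items
fill $k$ bins exactly, so $\zlp=k$. A pattern has at most two items, and at most
one of them exceeds $4k$. Hence there is a run of indices $t<j\le t+g$, with
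$g\ge(k-|C|)/(|C|+1)$, whose items $4k+j$ occur in no pattern of $C$. Give price
$1$ to the items $4k+j$ with $j>t$, price $0$ to the items $4k-j$ with $j>t+g$,
and price $1/2$ to the others. These prices are ordered. An item of price $1$ in
a pattern of $C$ has $j>t+g$, so its partner, if any, has price $0$. The prices
are therefore feasible for~\eqref{eq:master}, and $z_C\ge k+g/2$. Thus
$g\le2\epsilon$, which rearranges to the claim.
\end{proof}

\section{Interval Level Method}\label{sec:level}

This section minimizes a log-sum-exp function against combinations of intervals
of total mass $R$, using about $\sqrt R$ gradients. Bin packing plays no part
in it, and the gradients may be inexact.

Let $b\in\R^n_{\ge0}$ have $\|b\|_1\le1$, and let
\[
  f(y)=\log\sum_x\varphi_x\,e^{x^\top y}-b^\top y ,
\]
where $x$ runs over a finite list of vectors with $x\ge0$ and $\|x\|_1\le1$, and
$\varphi_x>0$. Write $P_y$ for the distribution proportional to the summands and
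$p(y)$ for its mean. The function $f$ is convex, and its tangent at $y$ is
$\ell_y(u)=f(y)+(p(y)-b)^\top(u-y)$. For $R\ge2$ let
\[
  K_R=\Bigl\{\sum_I\lambda_I\one_I:\ \lambda\ge0,\ \sum_I\lambda_I\le R\Bigr\},
\]
where $I$ runs over the intervals of $\{1,\dots,n\}$. We write
$v(I)=\sum_{i\in I}v_i$ and fix
\[
  L=1+\lceil\log_2n\rceil,\qquad\eta=\frac1{20},\qquad r=2000,\qquad
  \xi=\frac{\eta^2}{2r^2LR},\qquad\alpha=\frac{\eta}{r^2L\sqrt R}.
\]

\begin{definition}[Accurate answer]\label{def:accurate}
A \emph{query} is a pair $(y,y')$ of points of $\R^n$. An \emph{answer} is a
number $\hat f$ and a vector $\hat p\ge0$ with $\|\hat p\|_1\le1$; it defines
$\hat\ell(u)=\hat f+(\hat p-b)^\top(u-y)$. With $e=\hat p-p(y)$, the answer is
\emph{accurate} if $|\hat f-f(y)|$, $|e^\top y|$ and $|e^\top y'|$ are at most
$\eta$ and $|e(I)|\le\xi$ for every interval $I$.
\end{definition}

The exact answer $(f(y),p(y))$ is accurate. The curvature of $f$ at $y$ is
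governed by $p(y)$, which may be far from $b$. The first lemma avoids this
difficulty: after a coordinatewise logarithm, the quadratic term of a step
depends on $b$ alone.

\begin{lemma}[Logarithmic step]\label{lem:step}
If $\|h\|_\infty\le1/2$, then
$f\bigl(y+\log(\one+h)\bigr)\le\ell_y(y+h)+\sum_ib_ih_i^2$.
\end{lemma}

\begin{proof}
The inequality of arithmetic and geometric means, with weights $x_i$ and
$1-\|x\|_1$, gives $\prod_i(1+h_i)^{x_i}\le1+x^\top h$. Since
$\log(1+h_i)\ge h_i-h_i^2$,
\[
  f\bigl(y+\log(\one+h)\bigr)-f(y)
  =\log\E_{P_y}\prod_i(1+h_i)^{x_i}-\sum_ib_i\log(1+h_i)
  \le(p(y)-b)^\top h+\sum_ib_ih_i^2 .\qedhere
\]
\end{proof}

We next choose coordinates in which one Euclidean norm controls both
$\|h\|_\infty$ and the quadratic term. For $0\le l<L$, cut $\{1,\dots,n\}$ into
consecutive intervals of length $2^l$, the last possibly shorter. These are the
$m\le nL$ \emph{dyadic intervals}, and every interval is a disjoint union of at
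most $2L$ of them. Let $J$ be the set of dyadic intervals with $b(I)>R^{-1/2}$.
Let $\Psi$ be the $n\times m$ matrix with columns $\psi_I\one_I$, where
$\psi_I=R^{1/4}$ for $I\in J$ and $\psi_I=R^{1/2}$ otherwise. With $S=2L\sqrt R$,
put
\begin{equation}\label{eq:theta}
  \Theta=\Bigl\{\zeta\in\R^m_{\ge0}:\ \sum_{I\notin J}\zeta_I\le S,\ \
  \zeta_I\le R\text{ for }I\in J\Bigr\}.
\end{equation}
Norms without a subscript are Euclidean.

\begin{lemma}[Interval coordinates]\label{lem:coord}
The following hold.
\begin{thmlist}
\item $|J|\le S$ and $K_R\subseteq\Psi\Theta$.
\item The rows of $\Psi$ have norm at most $\sqrt{LR}$, and
  $\sum_ib_i(\Psi\Delta)_i^2\le L\sqrt R\,\|\Delta\|^2$ for all $\Delta$.
\item An accurate answer to $(y,y')$ satisfies $|\hat\ell-\ell_y|\le3\eta$ on
  $K_R$, and $|\hat\ell-\ell_y|\le4\eta$ at every point $y'+\Psi\Delta$ with
  $\|\Delta\|\le r$.
\end{thmlist}
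\end{lemma}

\begin{proof}
\pitem{i} Each level has at most $\sqrt R$ intervals in $J$. Splitting intervals
writes $u\in K_R$ as a nonnegative combination of dyadic ones, with coefficients
at most $R$ and of sum at most $2LR$. Divide each coefficient by $\psi_I$.
\pitem{ii} A row has $L$ nonzero entries, each at most $\sqrt R$. By the
Cauchy--Schwarz inequality the sum is at most $L\sum_I\psi_I^2b(I)\Delta_I^2$, and
$\psi_I^2b(I)\le\sqrt R$ for every $I$.
\pitem{iii} We have $\hat\ell(u)-\ell_y(u)=\hat f-f(y)-e^\top y+e^\top u$. On
$K_R$, $|e^\top u|\le R\xi\le\eta$. Each level is a partition and $\|e\|_1\le2$,
so $\|\Psi^\top e\|^2\le R\xi\sum_I|e(I)|\le2LR\xi=\eta^2/r^2$. Hence
$|e^\top(y'+\Psi\Delta)|\le2\eta$.
\end{proof}

Steps of length below $r$ in these coordinates will decrease $f$. Longer moves
will be charged to a game, in which a player proposes points
$o_1,o_2,\dots\in\R^m$ and receives a unit vector $\nu_t$ in reply to $o_t$.

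\begin{lemma}[Margin game]\label{lem:game}
Let $S,R\ge2$ and $|J|\le S$, and let $\Theta$ be given by~\eqref{eq:theta}.
There are a deterministic player and an integer $T_2=O(S\log(SR))$ such that,
whatever the replies, no $\zeta^*\in\Theta$ satisfies
$\nu_t^\top(\zeta^*-o_t)\ge r$ for all $t\le T_2$. Round $t$ takes $O(mt^2)$
operations.
\end{lemma}

Appendix~\ref{app:proofs} contains the proof. Algorithm~\ref{alg:test} uses the
three lemmas to test a level $\kappa$, with
$T_1=\lceil\alpha^{-1}\log((R+1)/\eta)\rceil$.

\begin{algorithm}[ht]
\caption{Test of the level $\kappa$}\label{alg:test}
\begin{algorithmic}[1]
\State $v\gets0$; start a new margin game
\For{$t=1,\dots,T_2$}
  \State $o\gets$ the next proposal of the player
  \If{$|(\Psi o)_i|>R+r\sqrt{LR}$ for some $i$}
    \State reply with row $i$ of $\Psi$, normalized and multiplied by
           $-\operatorname{sign}(\Psi o)_i$\label{l:far}
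  \Else
    \State $\zeta\gets o$; $E\gets0$
    \Loop
      \State $y'\gets\Psi\zeta$; $y\gets(1-\alpha)v+\alpha y'$; query $(y,y')$ and form $\hat\ell$
      \State $\zeta^+\gets$ the projection of $\zeta$ on
             $\{\zeta':\hat\ell(\Psi\zeta')\le\kappa\}$; \textbf{fail} if this set is empty
      \State $E\gets E+\|\zeta^+-\zeta\|^2$; leave the loop if $E\ge r^2$
      \State $v\gets y+\log\bigl(\one+\alpha\Psi(\zeta^+-\zeta)\bigr)$; $\zeta\gets\zeta^+$\label{l:step}
      \State \Return $v$ if line~\ref{l:step} has run $T_1$ times in this test
    \EndLoop
    \State \textbf{fail} if $\zeta^+=o$; otherwise reply with
           $(\zeta^+-o)/\|\zeta^+-o\|$\label{l:reply}
  \EndIf
\EndFor
\State \textbf{fail}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Level method]\label{thm:level}
There is a deterministic algorithm, which receives $b$ and $R$ and accesses $f$
only through queries $(y_t,y_t')$, with the following properties.
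\begin{thmlist}
\item It makes $O(L\sqrt R\,\log^2(LR))$ queries and $\tO(nR^{3/2})$ other
  operations. The points queried and the output $\hat y$ have maximum norm
  $\tO(R)$.
\item If all answers are accurate, then
  $f(\hat y)\le\max_t\ell_{y_t}(u)+\frac12$ for every $u\in K_R$.
\end{thmlist}
\end{theorem}

\begin{proof}
We analyse the two outcomes of a test, bisect on the level, and then count.

\pitem{a} \emph{If the test fails, no $u\in K_R$ has $\hat\ell(u)\le\kappa$ for
all its answers.} Suppose that $u$ does, and write $u=\Psi\zeta^*$ with
$\zeta^*\in\Theta$. Every set on which the test projects contains $\zeta^*$, so
none is empty. A reply $\nu$ in line~\ref{l:far} has $\nu^\top(\zeta^*-o)\ge r$,
because $|u_i|\le R$ and the row has norm at most $\sqrt{LR}$. Each projection
satisfies $\|\zeta^+-\zeta^*\|^2\le\|\zeta-\zeta^*\|^2-\|\zeta^+-\zeta\|^2$.
Summing over the inner loop gives $\|\zeta^+-\zeta^*\|^2\le\|o-\zeta^*\|^2-r^2$ at
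line~\ref{l:reply}. So $\zeta^+\ne o$, and expanding the square gives
\[
  2(\zeta^+-o)^\top(\zeta^*-o)\ \ge\ \|\zeta^+-o\|^2+r^2\ \ge\ 2r\|\zeta^+-o\|.
\]
Thus the test can fail only in its last line, after $T_2$ replies of margin at
least $r$. This contradicts Lemma~\ref{lem:game}.

\pitem{b} \emph{If the answers are accurate, $\kappa\ge f(0)-R-1$ and the test
returns $v$, then $f(v)\le\kappa+6\eta$.} In line~\ref{l:step} we have
$\|\zeta^+-\zeta\|<r$. By Lemma~\ref{lem:coord}(ii) the vector
$h=\alpha\Psi(\zeta^+-\zeta)$ satisfies
\[
  \|h\|_\infty\le\alpha r\sqrt{LR}\le\tfrac12,\qquad
  \sum_ib_ih_i^2\le\alpha^2r^2L\sqrt R=\alpha\eta .
\]
Moreover $y+h=(1-\alpha)v+\alpha\Psi\zeta^+$, and
$\ell_y(\Psi\zeta^+)\le\kappa+4\eta$ by Lemma~\ref{lem:coord}(iii). Since
$\ell_y\le f$, Lemma~\ref{lem:step} shows that the new point $v^+$ has
\[
  f(v^+)\le(1-\alpha)f(v)+\alpha(\kappa+5\eta).
\]
No other line changes $v$, so at the end
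$f(v)-\kappa-5\eta\le(1-\alpha)^{T_1}(R+1)\le\eta$.

\pitem{c} The algorithm first queries $(0,0)$, and from the value $\hat f$ it sets
$\kappa^-=\hat f-R$, $\kappa^+=\hat f$ and $\hat y=0$. It then tests the midpoint
$\kappa$ of $[\kappa^-,\kappa^+]$. On failure it sets $\kappa^-=\kappa$, and
otherwise it sets $\kappa^+=\kappa$ and $\hat y=v$. With accurate answers, the
inequalities
\[
  \max_t\hat\ell_t\ge\kappa^-\text{ on }K_R,\qquad f(\hat y)\le\kappa^++6\eta
\]
hold initially, since $(\hat p-b)^\top u\ge-R$ on $K_R$, and steps (a) and (b)
preserve them. After $\lceil\log_2(R/\eta)\rceil$ tests,
$\kappa^+-\kappa^-\le\eta$. Lemma~\ref{lem:coord}(iii) then gives
$f(\hat y)\le\max_t\ell_{y_t}(u)+10\eta$ on $K_R$, which is part (ii).

\pitem{d} A test makes at most $T_1+T_2=O(L\sqrt R\log(LR))$ queries. Each takes
$O(nL)$ further operations, and the game takes $O(mT_2^3)$. Within an inner loop
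$\|\zeta-o\|\le r\sqrt{T_1}$ by the Cauchy--Schwarz inequality, so
\[
  \|y'\|_\infty\le R_1:=R+r\sqrt{LR}\,\bigl(1+\sqrt{T_1}\bigr)=\tO(R).
\]
As $\|\log(\one+h)\|_\infty\le1$, induction bounds $\|v\|_\infty$ and
$\|y\|_\infty$ by $R_1+1/\alpha$. This step does not use accuracy, and it proves
part (i).
\end{proof}

\section{Square-Root Rate}\label{sec:rate}

This section applies the level method to the smoothed dual. Divided by the
scale, an ordered dual is a combination of intervals, and the radius $R$ is the
order of the smoothing up to logarithms.

An \emph{ensemble} is a nonzero, finitely supported family of weights
$\mu_a\ge0$ on $\Z^n_{\ge0}$. For an order $s$ and a cap $U$ put
\[
  \Lambda=\log\Bigl(1+\sum_a\mu_a\Bigr),\qquad
  g_s(\pi)=\frac1s\log\Bigl(1+\sum_a\mu_ae^{s(\pi^\top a-1)}\Bigr),\qquad
  \theta_s(\pi)=d^\top\pi-Ug_s(\pi).
\]
The Gibbs distribution at $\pi$ is proportional to the terms inside the second
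logarithm, the term $1$ belonging to an \emph{idle} state. The \emph{mean column}
is the expectation of $a$ given that the state is not idle. The \emph{uniform}
ensemble has $\mu_a=1$ on the patterns, and its $\theta_s$ is the smoothed dual
of~\cite{ataei}.

We also use weights on the patterns proportional to
$\phi^{|\operatorname{supp}a|}$, for a constant $\phi>0$. Their sum is computed by
the sum--product recursion over the loads $t\le c$,
\[
  Z_i[t]=Z_{i-1}[t]+\phi\sum_{k=1}^{d_i}e^{sk\pi_i}Z_{i-1}[t-kw_i],
\]
where $Z_0$ is the indicator of the load $0$ and entries at negative loads vanish.
The recursion of~\cite{ataei} is the case $\phi=1$. A \emph{pass} runs it forward
and backward, and yields $g_s(\pi)$, its gradient and the mean column. The inner
sums are sliding geometric windows, so a pass takes $O(nc)$ operations.

To turn $\pi\in\R^n$ into a dual feasible vector we use its positive part
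$\pi^+$ and two facts. First, $\pi^\top a\le1+g_s(\pi)$ whenever $\mu_a\ge1$.
Deleting the types of negative price from $a$ therefore shows that
\begin{equation}\label{eq:visible}
  (\pi^+)^\top a\le1+g_s(\pi)\qquad\text{if }\mu_{a'}\ge1\text{ for all nonzero }a'\le a .
\end{equation}
Second, for every $g\ge0$,
\begin{equation}\label{eq:farley}
  \frac{d^\top\pi^+}{1+g}\ \ge\ \frac{(d^\top\pi-Ug)+gU}{1+g}\ \ge\ \min\{d^\top\pi-Ug,\ U\}.
\end{equation}

\begin{proposition}[Two-sided certificate]\label{prop:cert}
Let $d\in\R^n_{\ge0}$, $U>0$, $s\ge1$ and $B\ge2$. Let $\omega$ be a scale with
$H$ classes such that $\omega^\top d\le BU$, and $\omega^\top a\le B$ whenever
$\mu_a>0$. In the variables $y_i=sB\pi_i/\omega_i$, the function
$f=-s\theta_s/U$ has the form of Section~\ref{sec:level}. Run the level method
on it with $R=sBH$ and accurate answers, let $\pi$ correspond to its output, and
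let $P_t$ be the Gibbs distribution at its $t$th query. Then every ordered
$\pi'\le\omega$ satisfies
\begin{equation}\label{eq:cert}
  d^\top\pi'\ \le\ \theta_s(\pi)+\frac Us\Bigl(\Lambda+\frac12\Bigr)
  +U\max_t\sum_aP_t(a)\bigl(\pi'^\top a-1\bigr),
\end{equation}
where the sum omits the idle state.
\end{proposition}

\begin{proof}
Represent the idle state by $x=0$ with $\varphi_x=1$, and $a$ by
$x_i=\omega_ia_i/B$ with $\varphi_x=\mu_ae^{-s}$. Put $b_i=\omega_id_i/(BU)$. Then
$\|x\|_1\le1$, $\|b\|_1\le1$, $x^\top y=s\pi^\top a$ and $b^\top y=sd^\top\pi/U$, as
required.

Let $u$ correspond to $\pi'$. On each class $u$ is nonincreasing with values in
$[0,sB]$, so it is a nonnegative combination of initial segments of the class
with total coefficient at most $sB$. Hence $u\in K_R$. Every state satisfies
$f(y_t)+b^\top y_t-x^\top y_t=\log(\varphi_x/P_t(x))$. Take the expectation under
$P_t$, giving the idle state the weight $\mu=1$, and add $(p(y_t)-b)^\top u$:
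\[
  \ell_{y_t}(u)=\E_{P_t}\log\frac{\mu}{P_t}
   +s\sum_aP_t(a)\bigl(\pi'^\top a-1\bigr)-\frac sU\,d^\top\pi' .
\]
The first term is at most $\Lambda$ by Jensen's inequality. Substituting in
Theorem~\ref{thm:level}(ii) and multiplying by $U/s$ gives~\eqref{eq:cert}.
\end{proof}

The uniform ensemble has $\Lambda=\log(1+N)$, which can be of order $D$. The next
two lemmas show that patterns with few distinct types suffice, so that an
ensemble with a much smaller $\Lambda$ can be used.

\begin{lemma}[Sparse patterns]\label{lem:sparse}
Suppose that no pattern has more than $k$ items. For $\pi\ge0$ and $0<\delta<1$,
some pattern $a$ has at least $1-\delta$ times the largest pattern value and at
most $\log_2(1+k/\delta)$ types with $0<a_i<d_i$. This remains true if weights
repeat or the bounds $d_i$ are infinite.
\end{lemma}

\begin{proof}
We may assume that the largest value is $1$. Round the prices down to multiples
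of $\delta/k$, which lowers every pattern value by at most $\delta$. Among the
patterns of largest rounded value take those of least load, and among them the
lexicographically largest, $a$. Subsets of $T=\{i:0<a_i<d_i\}$ have at most
$1+k/\delta$ different rounded values. If $2^{|T|}$ exceeds this number, two
subsets have the same rounded value; let $e$ be the difference of their
indicators. Both $a+e$ and $a-e$ lie between $0$ and $d$ and have the rounded
value of $a$. One of them is lighter than $a$, or equally heavy and
lexicographically larger, a contradiction.
\end{proof}

For $\gamma>0$, cut class $h$ of Section~\ref{sec:ordered} into consecutive blocks
of $\lceil\gamma2^h\rceil$ items, the last possibly shorter, and lower the weight
of each item to the least weight in its block. The resulting \emph{grouped
instance} has $D$ items and at most $n$ types. Denote its demands by $d^-$ and
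the value of its relaxation by $\zlp^-$.

\begin{lemma}[Grouping]\label{lem:group}
The following hold.
\begin{thmlist}
\item A dual feasible vector of the grouped instance yields one of the original
  instance with the same value, and $\zlp-H\gamma\le\zlp^-\le\zlp$.
\item A pattern of the grouped instance has at most $B(1+1/\gamma)$ types with
  $a_i=d_i^-$.
\end{thmlist}
\end{lemma}

This lemma is proved in Appendix~\ref{app:proofs}. We can now state the main
result. Its first part uses the same smoothed dual, at the same order, as
Theorem~8(iv) of~\cite{ataei}.

\begin{theorem}[Square-root rate]\label{thm:main}
Let $U\ge\zlp$ and $0<\epsilon\le U$. Then the following hold, with $\tO$ hiding
powers of $\log(2DU/\epsilon)$.
\begin{thmlist}
\item Take the uniform ensemble and $s=2U\log(1+N)/\epsilon$. A deterministic
  algorithm makes $\tO(\sqrt s)$ passes and $\tO(ns^{3/2})$ other operations, and
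  returns $\pi\in\R^n$ such that
  \[
    \theta_s(\pi)\ \le\ \zlp\ \le\ z_C\ \le\ \theta_s(\pi)+\epsilon ,
  \]
  where $C$ consists of the seeds and the mean columns of the passes.
\item A deterministic algorithm returns a dual feasible vector of value at least
  $\zlp-\epsilon$ after
  \[
    T=\tO\Biggl(\sqrt{\frac U\epsilon\,\min\Bigl\{\log(1+N),\,1+\frac1\epsilon\Bigr\}}\Biggr)
  \]
  passes, each on at most $n$ types with capacity $c$, and $\tO(nT^3)$ other
  operations.
\end{thmlist}
\end{theorem}

\begin{proof}
\pitem{i} Apply Proposition~\ref{prop:cert} with the scale of
Lemma~\ref{lem:scale}, answering each query exactly by one pass. Here
$R=sBH=\tO(s)$, so Theorem~\ref{thm:level}(i) gives the counts. Let $\pi'$ be
feasible for the dual in~\eqref{eq:master}. The seeds force $\pi'\le\omega$, and
the mean columns make the last term of~\eqref{eq:cert} nonpositive. Since
$\Lambda=\log(1+N)>1/2$, we obtain $z_C\le\theta_s(\pi)+\epsilon$.
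Lemma~\ref{lem:ordered} gives $\zlp\le z_C$. Finally $\pi^+/(1+g_s(\pi))$ is dual
feasible by~\eqref{eq:visible}, so $d^\top\pi\le\zlp+Ug_s(\pi)$, which is the
first inequality.

\pitem{ii} By~\eqref{eq:farley}, the dual feasible vector just found has value at
least $\zlp-\epsilon$. This gives the first term of the minimum.

For the second, group with $\gamma=\epsilon/(3H)$ and put
\[
  \delta=\frac{\epsilon}{3U},\qquad
  q=B\Bigl(1+\frac1\gamma\Bigr)+\log_2\Bigl(1+\frac D\delta\Bigr)=\tO\Bigl(1+\frac1\epsilon\Bigr).
\]
Give each pattern $a$ of the grouped instance the weight
$\mu_a=D^{\,q-|\operatorname{supp}a|}$. Then
$\sum_a\mu_a\le D^q\prod_i(1+d_i^-/D)\le eD^q$, so $\Lambda=\tO(1+1/\epsilon)$.
Apply Proposition~\ref{prop:cert} to the grouped instance, with its own scale
and $s=3U(\Lambda+1)/\epsilon$. This takes $\tO(\sqrt s)$ passes and
$\tO(ns^{3/2})$ other operations. Choosing for $\pi'$ an ordered optimal dual
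shows that $\theta_s(\pi)\ge\zlp^--\epsilon/3$.

By Lemma~\ref{lem:sparse} and Lemma~\ref{lem:group}(ii), some pattern with at
most $q$ types attains at least $1-\delta$ times the largest value under $\pi^+$.
Inequality~\eqref{eq:visible} applies to this pattern. Hence
$(1-\delta)\pi^+/(1+g_s(\pi))$ is dual feasible for the grouped instance.
By~\eqref{eq:farley} its value is at least
\[
  (1-\delta)\Bigl(\zlp^--\frac\epsilon3\Bigr)\ \ge\ \zlp^--\frac{2\epsilon}3\ \ge\ \zlp-\epsilon ,
\]
and Lemma~\ref{lem:group}(i) carries it to the original instance.
\end{proof}

\section{Certified Approximation Schemes}\label{sec:schemes}

This section removes the capacity from the running time. It concerns the
classical relaxation, in which the condition $a\le d$ is dropped from the
definition of a pattern. Its value $\zgg$ satisfies $W/c\le\zgg\le\zlp\le z^*$.

At relative accuracy $\delta$, grouping leaves $\tO(1/\delta)$ types and the
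radius is $R=\tO(1/\delta)$. The level method then makes $\tO(\delta^{-1/2})$
queries, and $\tO(\delta^{-2})$ samples answer one of them accurately. By
Lemma~\ref{lem:sparse} it is enough to sample patterns made of
polylogarithmically many bundles, each a power of two of copies of one type. The
next lemma draws all these samples in time $\tO(\delta^{-2})$.

\begin{lemma}[Sampler]\label{lem:sampler}
Consider $k$ options with nonnegative weights and with values in $[-Y,Y]$,
$Y\ge1$, one of which has weight and value zero. A \emph{word} is a sequence of
$q$ options of total weight at most $c$, and its value is the sum of their
values. Let $Z$ be the sum of $e^{\mathrm{value}}$ over all words. In
$\tO(q^3kY+qG)$ operations one can deterministically compute a number
$\hat Z\in[Z,e^\eta Z]$ and run $G$ independent trials. Each trial returns every
word with probability $e^{\mathrm{value}}/\hat Z$, and nothing with the remaining
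probability.
\end{lemma}

In the two schemes below, chance affects only the running time. The solutions
are feasible whatever samples are drawn, and their quality is checked before
they are returned.

\begin{theorem}[Fractional scheme]\label{thm:fptas}
For $0<\delta\le1/2$, a randomized algorithm returns a feasible solution
$\lambda$ and a dual feasible vector $\hat\pi$ of the classical relaxation with
$\one^\top\lambda\le(1+\delta)\,d^\top\hat\pi$. Its expected running time is
$\tO(n+\delta^{-5/2})$.
\end{theorem}

\begin{theorem}[Integer scheme]\label{thm:afptas}
For $0<\delta\le1/2$, a randomized algorithm packs the items into at most
$(1+\delta)\zgg+O(\log^{7/2}(1/\delta))$ bins. Its expected running time is
$\tO(D+\delta^{-5/2})$.
\end{theorem}

The three proofs are in Appendix~\ref{app:proofs}. Patterns of a single type
show that $\zgg\le2W/c$. The choice $\delta=\min\{1/2,c/W\}$ therefore gives a
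packing with $z^*+O(\log^{7/2}(2z^*))$ bins in expected time
$\tO(D+(z^*)^{5/2})$.

\section{Conclusion}\label{sec:conclusion}

The order of the item weights reduces the search for an optimal dual to a
search among combinations of intervals. A level method adapted to this set needs
at most about the square root of the number of passes previously proved for
entropic column generation. Run on samples, it brings the exponent of the
accuracy in approximation schemes for bin packing down to $5/2$. These are
worst-case results with large constants, and we have not tested the method
computationally.

Two questions remain. The first is whether the factor
$\min\{\log(1+N),1+1/\epsilon\}$ can be removed from Theorem~\ref{thm:main} for
small $\epsilon$. In our proof it is caused only by the bounds $a\le d$. The
second is whether the running time of Theorem~\ref{thm:afptas} can be attained
deterministically, or with the logarithmic additive term of Hoberg and
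Rothvoss~\cite{hr}.

\appendix
\section{Proofs}\label{app:proofs}

The deferred proofs follow the order of their statements.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
We define a convex potential, show that every reply raises its minimum by a
constant, and bound it from above at a point that has margin $r$ in every round.
Let $\beta=1/200$, $\tau=10^{-4}$ and $\gamma=\beta\sqrt\tau$. Put $\rho_j=R$ for
$j\in J$ and $\rho_j=1$ otherwise. The player keeps a point $x_t>0$, starting
from $x_1=\rho$, and proposes $o_t=x_t-\rho$.

\pitem{a} \emph{The potential.} Reply $t$ creates the slack
$\sigma_t(x)=\sigma_t^0+\nu_t^\top(x-x_t)$, where $\sigma^0_t>0$ is chosen in step
(b). The domain is the set on which all $x_j$ and all slacks created so far are
positive. With $X=\Diag(x)$, let
\begin{align*}
  M(x)&=X^{-2}+\sum_t\frac{\nu_t\nu_t^\top}{\sigma_t(x)^2},\\
  \Phi(x)&=(1+\beta)\sum_j\Bigl(\frac{x_j}{\rho_j}-1-\log\frac{x_j}{\rho_j}\Bigr)
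   +\frac12\log\det\bigl(XM(x)X\bigr)-\beta\sum_t\log\frac{\sigma_t(x)}{\sigma_t^0}.
\end{align*}
The matrix $M$ is the Hessian of the logarithmic barrier of the domain. Up to an
affine function, $\Phi$ is $\beta$ times this barrier plus the volumetric barrier
$V=\frac12\log\det M$. Write $M=A^\top A$, where the rows of $A$ are the normals
of the constraints divided by their slacks. Let $\Pi=AM^{-1}A^\top$, let
$\Sigma$ be its diagonal part, and let $\circ$ denote the entrywise product. The
standard formulas for the volumetric barrier~\cite{anstreicher,vaidya} are
\[
  \nabla V=-A^\top\Sigma\one,\qquad
  \nabla^2V=A^\top(3\Sigma-2\,\Pi\circ\Pi)A .
\]
Since $\Pi$ is an orthogonal projection, $\Pi\circ\Pi$ is positive semidefinite
with nonnegative entries and row sums $\Pi_{ii}$. So
$0\preceq\Pi\circ\Pi\preceq\Sigma\preceq I$, and
$\beta M\preceq\nabla^2\Phi\preceq4M$.

Write $\|h\|_x^2=h^\top M(x)h$, and $\|\cdot\|_x^*$ for the dual norm. If
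$u=\|x'-x\|_x\le1/2$, every constraint changes its slack by a factor in
$[1/2,3/2]$. Then $x'$ is in the domain and
$\frac49M(x)\preceq M(x')\preceq4M(x)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
  \frac\beta5u^2\ \le\ \Phi(x')-\Phi(x)-\nabla\Phi(x)^\top(x'-x)\ \le\ 8u^2 .
\end{equation}
Call $x$ \emph{centred} if $\|\nabla\Phi(x)\|_x^*\le\gamma$. Before the first
reply, $\Phi(\rho)=0$ and $\nabla\Phi(\rho)=0$.

\pitem{b} \emph{One reply.} Let $x=x_t$ be centred and $\nu=\nu_t$. Choose
$\sigma_t^0=\|\nu\|_x^*/\sqrt\tau$, where $M$ and the norms refer to the state
before the reply. The new potential is
\[
  \Phi^+(x')=\Phi(x')+\frac12\log\Bigl(1+\frac{\nu^\top M(x')^{-1}\nu}{\sigma_t(x')^2}\Bigr)
   -\beta\log\frac{\sigma_t(x')}{\sigma_t^0},
\]
so $\Phi^+(x)\le\Phi(x)+\tau/2$. For $u=\|x'-x\|_x\le1/2$ we have
$|\sigma_t(x')/\sigma_t^0-1|\le\sqrt\tau\,u\le1/2$ and
$\nu^\top M(x')^{-1}\nu\ge\tau(\sigma_t^0)^2/4$. The middle term is thus at least
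$\frac12\log(1+\tau/9)\ge\tau/20$, and the last is at least $-\beta\sqrt\tau\,u$.
With~\eqref{eq:taylor},
\[
  \Phi^+(x')-\Phi(x)\ \ge\ \frac\tau{20}-2\beta\sqrt\tau\,u+\frac\beta5u^2
  \ \ge\ \frac\tau{20}-5\beta\tau=\frac\tau{40}.
\]
At $u=1/2$ the middle expression exceeds $2\cdot10^{-4}>\tau/2$, so there
$\Phi^+(x')>\Phi^+(x)$. By convexity the same holds outside the ball $u\le1/2$.
Therefore $\Phi^+\ge\Phi(x)+\tau/40$ on the whole new domain.

\pitem{c} \emph{Recentring.} Starting from $x_t$, and as long as the current point
is not centred for the new potential, the player moves along $-M^{-1}\nabla\Phi$
by local length $\gamma/16$, with $M$ and $\Phi$ now including the reply.
By~\eqref{eq:taylor} each move lowers the potential by at least
$\gamma^2/16-\gamma^2/32=\gamma^2/32$. By step (b) the total decrease is at most
$\tau/2$, so a constant number of moves gives a centred point $x_{t+1}$. The
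matrix $M$ is diagonal plus rank at most $t$. Hence $\Sigma$ and the direction
cost $O(mt^2)$ operations, by the Woodbury identity if $t\le m$ and directly
otherwise. By induction, after $T$ replies $\Phi\ge T\tau/40$ on the whole
domain.

\pitem{d} \emph{The upper bound.} Suppose that $\zeta^*\in\Theta$ has margin at
least $r$ in the first $T$ rounds, and let $x^*=\rho+\zeta^*$. Then
$\sigma_t(x^*)\ge\sigma_t^0+r$, so $x^*$ is in the domain and the last term of
$\Phi(x^*)$ is nonpositive. The first term is at most
$2\sum_j\zeta_j^*/\rho_j\le4S$. Let $G_j=\sum_t\nu_{tj}^2/\sigma_t(x^*)^2$, so that
$\sum_jG_j\le T/r^2$. By Hadamard's inequality the middle term is at most
$\frac12\sum_j\log(1+(x_j^*)^2G_j)$. The coordinates with $x_j^*\le2$ contribute at
most $2T/r^2\le T\tau/80$. There are at most $2S$ other coordinates, each with
$x_j^*\le2SR$. Comparing with step (c),
\[
  \frac{T\tau}{80}\ \le\ 4S+S\log\bigl(1+4S^2R^2T\bigr).
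\]
This is false when $T$ is a sufficiently large constant multiple of $S\log(SR)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Write $k_h=\lceil\gamma2^h\rceil$, and let $\calP^-$ be the polytope $\calP$ of the
grouped instance.

\pitem{i} Weights only decrease, so $\calP^-\subseteq\calP$.
Lemma~\ref{lem:ordered}(i) gives the transfer of duals and $\zlp^-\le\zlp$. Let
$u\in\calP$ be the item prices of an ordered optimal dual. For $j$ in class $h$
put $u'_j=u_{j+k_h-1}$ if the item $j+k_h-1$ is in class $h$, and $u_j'=0$
otherwise. Where it is used, the map $j\mapsto j+k_h-1$ is injective, and the
grouped weight of $j$ is at least the original weight of its image. It thus
sends sets that fit in the grouped instance to sets that fit in the original
one, so $u'\in\calP^-$. Its image misses at most $k_h-1<\gamma2^h$ items of class
$h$, each of price at most $2^{-h}$ by Lemma~\ref{lem:scale}(i). Hence
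$\one^\top u'\ge\zlp-H\gamma$.

\pitem{ii} A bin with $a_i=d_i^-$ contains a whole block of type $i$, so it
suffices to count the whole blocks in a bin. A block of class $h$ that ends at
or before the item $j_{h+1}-2^{h+1}$ is not the last of its class and has $k_h$
items. By Lemma~\ref{lem:scale}(ii) its total grouped weight exceeds
$\gamma c/2$, so a bin holds at most $2/\gamma$ such blocks. Class $h$ has at most
$2^{h+1}/k_h+2\le2/\gamma+2$ other blocks. The total is at most
$2/\gamma+H(2/\gamma+2)\le B(1+1/\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Let option $o$ have weight $w_o$ and value $v_o$. All the functions below vanish
for $t<0$. For $t\ge0$ let $\hat Z_0(t)=1$, and let $\hat Z_l(t)$ be the sum
\begin{equation}\label{eq:round}
  \sum_oe^{v_o}\hat Z_{l-1}(t-w_o)
\end{equation}
rounded up to an integer power of $e^{\eta/q}$. Without rounding the recursion
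gives $Z$ at $l=q$ and $t=c$, so $\hat Z=\hat Z_q(c)$ lies in $[Z,e^\eta Z]$. On
$t\ge0$ each $\hat Z_l$ is nondecreasing and lies between $1$ and
$e^\eta(ke^Y)^q$. It is therefore a step function with $O(q^2(Y+\log k))$ steps.
To compute it, sort the shifted breakpoints of the $k$ terms of~\eqref{eq:round}
and sweep over $t$, keeping the current terms at the leaves of a balanced tree of
partial sums. This takes $\tO(q^2kY)$ operations for each $l$.

A trial starts at $l=q$ and $t=c$. It chooses option $o$ with probability
$e^{v_o}\hat Z_{l-1}(t-w_o)/\hat Z_l(t)$ and continues from $(l-1,t-w_o)$; with the
remaining probability it returns nothing. Along a word these probabilities
telescope to $e^{\mathrm{value}}/\hat Z$. We advance all trials together, one level
at a time. Sort them by their current $t$, repeat the sweep of that level, and
serve each trial by one descent in the tree when the sweep reaches it. This adds
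$\tO(G)$ operations per level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
We obtain the factor $1+8\delta$, which suffices after rescaling $\delta$. Call a
type \emph{small} if $w_i\le\delta c$ and \emph{large} otherwise. If no type is
large, take $\hat\pi=w/c$ and $\LB=W/c$, and go to step (f).

\pitem{a} \emph{Grouping.} Let $H=1+\lfloor\log_2(1/\delta)\rfloor$ and $B=2$. For
$0\le h<H$, class $h$ now consists of the large types with
$c/2^{h+1}<w_i\le c/2^h$, and on it $\omega_i=2^{-h}<2w_i/c$. The seed of a
nonempty class is $2^h$ copies of its first type. Put $U=\sum\omega_id_i$, summed
over the large types, so that $U\le2W/c$, and put $\gamma=\delta U/H$.

Lay out the demand of class $h$ on a line in the order of the types, and cut it
into blocks of length $\gamma2^h$, the last possibly shorter. Each block becomes
a type of a grouped instance. Its demand is its length, and its weight is that
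of the lightest type it meets. There are at most $H+H/\delta$ blocks. They
inherit the classes and the scale, and they have their own seeds, which force
$\pi'\le\omega$ for an ordered $\pi'$. In steps (b) to (d), $d$ denotes the
demands of the blocks. Thus $\omega^\top d=U$, and $\omega^\top a\le2$ for every
pattern.

\pitem{b} \emph{The ensemble.} The options are the zero vector and the bundles of
$2^j$ copies of one block that fit in a bin. There are $\tO(1/\delta)$ of them.
Let $q=H\lfloor\log_2(1+\delta^{-2})\rfloor$, and let $\mu_a$ be the number of words
of $q$ options with sum $a$. Then $\Lambda=\tO(1)$. A pattern has fewer than
$1/\delta<2^H$ items, so binary expansion shows that $\mu_a\ge1$ for every pattern
with at most $\log_2(1+\delta^{-2})$ types. We apply Proposition~\ref{prop:cert}
with $s=(\Lambda+1)/\delta$, so that $R=\tO(1/\delta)$. The level method makes
$\tO(\delta^{-1/2})$ queries and $\tO(\delta^{-5/2})$ other operations.

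At a query $(y,y')$, with $y$ corresponding to $\pi$, give the bundle $a$ the value
$s\pi^\top a=x^\top y$. Its absolute value is at most $\|y\|_\infty=\tO(1/\delta)$.
Lemma~\ref{lem:sampler} gives $\hat f=\log(1+e^{-s}\hat Z)-b^\top y$, which lies in
$[f(y),f(y)+\eta]$. To sample, return the idle state with probability
$1/(1+e^{-s}\hat Z)$, and otherwise run a trial. Such an attempt succeeds with
probability at least $e^{-\eta}$, and given success its result has exactly the
Gibbs distribution. We make $2G$ attempts and keep the first $G$ successes,
abandoning the run if there are fewer. Let $\hat p$ be the sample mean of $x$, and
$\hat\chi$ the fraction of samples that are not idle.

The variables $x^\top y$ and $x^\top y'$ are $\tO(1/\delta)$ in absolute value, and
$x(I)\in[0,1]$. Each query uses fresh samples. By Hoeffding's inequality and a
union bound over queries and intervals, some $G=\tO(\delta^{-2})$ makes the run
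\emph{good} with probability at least $1/2$. This means that it is not abandoned,
every answer is accurate, and every $\hat\chi$ is within $\eta/s$ of its
expectation $\chi$. A query costs $\tO(\delta^{-2})$ operations.

\pitem{c} \emph{The dual solution.} Let $\pi$ now be the output. One more use of
Lemma~\ref{lem:sampler} gives $\hat g\in[g_s(\pi),g_s(\pi)+\eta/s]$. Let $C$ consist
of the seeds of the grouped instance and, for each query, the mean of its
samples that are not idle, if there are any. The seeds alone show that
$z_C\le U$. Let $\pi'$ be feasible for the dual in~\eqref{eq:master}, and let
$u\in K_R$ correspond to it. In a good run every query $t$ satisfies
\[
  s\sum_aP_t(a)(\pi'^\top a-1)=p(y_t)^\top u-s\chi
  \ \le\ \hat p^\top u-s\hat\chi+2\eta\ \le\ 2\eta .
\]
Since $\frac12+3\eta\le1$, inequality~\eqref{eq:cert} gives
$z_C\le d^\top\pi-U\hat g+\delta U$.

In every run, Lemma~\ref{lem:sparse} and inequality~\eqref{eq:visible} show that
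$(1-\delta)\pi^+/(1+\hat g)$ is dual feasible for the grouped instance. In a good
run its value is at least $(1-\delta)(z_C-\delta U)\ge z_C-2\delta U$,
by~\eqref{eq:farley}. Give each large type the highest price of a block that
meets it, and each small type the price $0$. A block is no heavier than a type
it meets, so this vector is dual feasible for the original instance, and its
value is no smaller. Let $\hat\pi$ be the better of this vector and $w/c$, and
let $\LB$ be its value. Then $U/2\le W/c\le\LB\le\zgg$.

\pitem{d} \emph{The master.} We solve the ordered master over $C$ to within
$\delta U$. On a bounded polytope with $k$ inequalities, the barrier method finds
a feasible point whose error is at most a fraction $\varepsilon$ of the range of
the objective in $O(\sqrt k\log(k/\varepsilon))$ Newton steps, provided that its
starting point divides every chord through it in a bounded
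ratio~\cite[Section~2.4]{renegar}. Add the bounds $\lambda\le3U\one$, which do not
change the optimum. The seeds make all of $[U,3U]^C$ feasible, so $2U\one$ is such
a starting point, and we take $\varepsilon=\delta/(3|C|)$. Here
$k=\tO(1/\delta)$ and a Newton step costs $O(k|C|^2)=\tO(\delta^{-2})$, for a total
of $\tO(\delta^{-5/2})$. In a good run the solution $\lambda$ has
$\one^\top\lambda\le z_C+\delta U\le\LB+3\delta U$, and hence
\begin{equation}\label{eq:accept}
  \one^\top\lambda+\delta U\ \le\ (1+8\delta)\,\LB .
\end{equation}
We repeat steps (b) to (d) until~\eqref{eq:accept} holds, which takes at most two
runs in expectation. Distributing the weight of each column over its samples
turns $\lambda$ into a combination of $\tO(\delta^{-5/2})$ patterns, each with at
most $q$ types.

\pitem{e} \emph{The large types.} Replace each block by the lightest original type
it meets, and add every original seed with weight $\gamma$. This costs at most
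$H\gamma=\delta U$. Let $i$ be a type of class $h$, and let $t$ be the total demand
of the types up to $i$. The blocks ending by position $t$ have total length
greater than $t-\gamma2^h$ and are replaced by types up to $i$. The seed of class
$h$ supplies another $\gamma2^h$. So the prefix inequalities hold for the original
large types.

A pair consisting of a pattern $a$ and a type $i$ in it offers $\lambda_aa_i$
units. Sort the pairs by type and match their units, in order, with the units of
demand. By the prefix inequalities, every unit of demand is matched with a unit
at least as heavy. Whenever the demand of a type ends inside a pair, cut the
interval $[0,\lambda_a]$ of its pattern at the same fraction. There are at most
$n$ cuts. In each resulting piece, replace the $a_i$ copies of $i$ by $a_i$ copies
of the matched type, or delete them if they are unmatched. The pieces fit in a
bin, have at most $q$ types, and cover the large demands exactly.

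\pitem{f} \emph{The small types.} Go through the pieces, adding to each as many
copies of the current small type as fit. When the demand of that type is met,
split the current piece and offer its untouched part to the next small type. If
the pieces run out, continue with empty bins. This creates $O(n)$ more pieces.
If no empty bin is used, the value is at most $(1+8\delta)\LB$
by~\eqref{eq:accept}. Otherwise every piece has load above $(1-\delta)c$ and the
coverage is exact, so the value is at most $W/((1-\delta)c)\le(1+2\delta)\LB$.
Steps (a), (e) and (f) take $\tO(n+\delta^{-5/2})$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afptas}]
We use the following result of Alweiss, Liu and
Sawhney~\cite[Theorems~1.1 and~1.2]{als}. Given $k$ vectors in $\R^m$ of
Euclidean norm at most one, a randomized algorithm finds, with probability at
least $1/2$, signs for which the signed sum has maximum norm $O(\log(2mk))$. Its
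running time is linear in the size of the sparse input. The outcome can be
checked, so we repeat it until it succeeds.

Run steps (a) to (d) of the previous proof; if no type is large, only the last
paragraph below is needed. Let $\lambda$ be the resulting combination of
$k=\tO(\delta^{-5/2})$ patterns of the grouped instance. Associate with a pattern
$a$ the vector that has one coordinate equal to $1$ and, for each dyadic interval
$I$ of blocks, a coordinate $\sum_{i\in I}\omega_ia_i$. The coordinates of one level
sum to at most $2$. So the vector has norm at most $\sqrt{1+4L}$, where
$L=O(\log(1/\delta))$, and it has $\tO(1)$ nonzero entries.

Round each $\lambda_a$ up to a multiple of $2^{-l}$, where
$l=\lceil\log_2k\rceil$; this costs at most one bin. For $j=l,\dots,1$, find signs
for the vectors of the patterns with $2^j\lambda_a$ odd, and add $\pm2^{-j}$ to
these $\lambda_a$ accordingly. At the end $\lambda$ is a nonnegative integer
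vector, and every coordinate of the weighted sum of the vectors has changed by
$O(\log^{3/2}(1/\delta))$. This bounds the change in the number of bins. It also
shows that the $\omega$-weighted coverage of any interval of blocks changes by at
most $\Delta=O(\log^{5/2}(1/\delta))$. A prefix contained in the classes up to $h$
therefore loses at most $\sum_{h'\le h}2^{h'}\Delta<2^{h+1}\Delta$ places.

Replace blocks by original types as in step (e), and add
$\lceil2\Delta+\gamma\rceil$ bins of every original seed. By the argument of that
step, the prefix inequalities hold for the large types. Hence for every $j$ the
$j$th heaviest large item fits in the $j$th heaviest place. By~\eqref{eq:accept}
the number of bins is at most
\[
  (1+8\delta)\LB+O(H\Delta)\ \le\ (1+8\delta)\zgg+O\bigl(\log^{7/2}(1/\delta)\bigr).
\]

Finally insert the small items, moving on to the next bin when an item does not
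fit, and opening new bins only after the existing ones. If a new bin is opened,
all bins but the last have load above $(1-\delta)c$, so there are at most
$(1+2\delta)\zgg+1$ of them. The expected time is $\tO(D+\delta^{-5/2})$, and
rescaling $\delta$ completes the proof.
\end{proof}

\end{document}
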